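# The Optimal Reward Functions of Linear Problems in Negative Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary stochastic linear programs with an infinite horizon, nonpositive returns and possibly unbounded actions. For each $d\ge 2$ we construct one such program, with rational coefficients and a fair coin as its only randomness, whose optimal reward function has as its sections exactly the concave upper analytic functions from $\mathbb R^d$ to $[-\infty,0]$. This optimal reward function is not Borel, and value iteration needs $\omega_1$ steps to reach it. We then treat homogeneous programs with rational coefficients and real-valued optimal reward, and characterize the restrictions of their optimal reward functions to coordinate subspaces. For these programs value iteration ends by the Church–Kleene ordinal, and one coin suffices to attain this bound. Without randomness, it ends by $\omega\cdot N$ in dimension $N$.

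AMS 2020 subject classification: Primary 90C39, 90C40, 90C15; Secondary 03E15, 03D70.

Key words and phrases: negative dynamic programming, stochastic linear programming, transfinite value iteration, analytic sets, inductive definability.

## 1. Introduction

The purpose of this article is to determine which functions arise as optimal rewards of linear problems in Strauch's negative model [21]. Maitra and Sudderth [12] proved that, in the general model, the optimal reward is upper analytic and is reached after $\omega_1$ iterations of the optimal reward operator. An example of Blackwell shows that all these iterations may be needed. In that example, however, the difficulty is written into the law of motion, by means of a sieve for a non-Borel set. One might hope that analytic sets and transfinite iteration are irrelevant to a problem described by finitely many linear inequalities. We show that they are not. For sections of the optimal reward, concavity is the only property that linearity adds.

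A *linear problem* has state space $\mathbb R^N$ and action space $\mathbb R^M$. It is given by linear maps $L_1,\dots,L_k:\mathbb R^{N+M}\to\mathbb R^N$ and a daily return $r:\mathbb R^{N+M}\to[-\infty,0]$ whose hypograph $\{(s,a,c):c\le r(s,a)\}$ is a polyhedral cone. If action $a$ is taken in state $s$, the player receives $r(s,a)$ and moves to $L_i(s,a)$, where $i$ is uniform on $\{1,\dots,k\}$. The value $-\infty$ expresses linear constraints. Constant terms can be carried by an extra state coordinate.

The problem is *rational* if the maps and the cone have rational coefficients. It is a *coin problem* if $k=2$ and *deterministic* if $k=1$. The expected total return from a policy $\pi$ is written $I(\pi)$. With a finite horizon, maximizing it is an ordinary linear program.

For $w:\mathbb R^N\to[-\infty,0]$, put
$$(Tw)(s)=\sup_a\Big[r(s,a)+\frac1k\sum_{i=1}^k w(L_i(s,a))\Big].$$
Let $Q_\xi=T(\inf_{\eta<\xi}Q_\eta)$, where the empty infimum is the zero function, and let $Q=\inf_{\xi<\omega_1}Q_\xi$. By [12, Theorem 1.1], $Q$ is the optimal reward function, $TQ=Q$, and $Q$ is the largest $w\le0$ with $Tw\ge w$. Moreover $Q$ is upper analytic, meaning that each set $\{Q\ge c\}$ is analytic.

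The following example contains a device that we use later.

**Example.** The state is $(x,y,t)$ and the action is $(b,\tau)$. The return is $-b$ if $b\ge0$ and $y-b\le t$, and $-\infty$ otherwise. The next state is $(0,2x,\tau)$ on heads and $(0,2(y-b),t)$ on tails. Thus $y$ is a debt that doubles on tails, and $t$ is a credit limit which the player chooses when the debt is incurred.

Start at $(1,0,0)$. Over a finite horizon a large limit makes payment unnecessary, so $Q_n(1,0,0)=0$ for every finite $n$. Over the infinite horizon, suppose the first toss is heads, and let $b_j$ be the payment after $j$ further tosses, all tails. The constraint forces $\sum_{j\le n}2^{-j}b_j\ge2-2^{-n}\tau$ for all $n$. Hence $Q(1,0,0)=-1$.

Our first result is an exact converse, for linear problems, to the theorem that $Q$ is upper analytic.

**Theorem 1.1.** *For each $d\ge2$ there is a rational coin problem, with state space $\mathbb R^d\times\mathbb R^l$ for some $l$, that has the following properties.*

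*(a) A function $f:\mathbb R^d\to[-\infty,0]$ is concave and upper analytic if and only if $f=Q(\cdot,p)$ for some $p\in\mathbb R^l$.*

*(b) $Q_\xi\ne Q$ for all $\xi<\omega_1$.*

*(c) $Q$ is not Borel. For every Borel policy $\pi$ there is a state $s$ with $Q(s)=0$ and $I(\pi)(s)=-\infty$.*

*(d) If $v$ is the optimal reward function of any negative problem in the sense of [12], with state space $S$, then $v=Q\circ\iota$ for some Borel injection $\iota:S\to\mathbb R^d\times\mathbb R^l$.*

A concave function can fail to be Borel only at the boundary of the set where it is finite. It is therefore natural to ask what remains when $Q$ is real-valued, and so Lipschitz. This question also has an exact answer. Call a function *superlinear* if it is concave, positively homogeneous and zero at the origin. The classes $\Sigma^1_1$ and $\Pi^1_1$ below are the effective (lightface) ones, and $\omega_1^{CK}$ is the least noncomputable ordinal.

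**Theorem 1.2.** *For $f:\mathbb R^d\to(-\infty,0]$, the following are equivalent.*

*(i) $f=Q(\cdot,0)$ for some rational linear problem, on some space $\mathbb R^d\times\mathbb R^l$, whose $Q$ is real-valued.*

*(ii) The same holds for a rational coin problem in which $r$ is also real-valued.*

*(iii) $f$ is superlinear and $\{(x,c)\in\mathbb Q^d\times\mathbb Q:f(x)\ge c\}$ is $\Sigma^1_1$.*

**Theorem 1.3.** *(a) If a rational linear problem has real-valued $Q$, then $Q=\inf_{\xi<\omega_1^{CK}}Q_\xi$.*

*(b) There is a rational coin problem with real-valued $r$ and $Q$, and a rational state $s$, such that the number $Q(s)$ is not hyperarithmetical and $Q_\xi(s)>Q(s)$ for all $\xi<\omega_1^{CK}$.*

*(c) If a deterministic linear problem on $\mathbb R^N$ has real-valued $Q$, then $Q=Q_{\omega\cdot N}$.*

The problem in (b) has no constraints, and both its return and its optimal reward are Lipschitz. Discounting does not remove these phenomena: by homogeneity, a rational discount factor $\beta\in(0,1)$ is cancelled on replacing $L_i$ by $L_i/\beta$.

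Analytic sets were brought into dynamic programming by Strauch [21] and by Blackwell, Freedman and Orkin [6]; see also Bertsekas and Shreve [5]. Ordinary value iteration converges under compactness assumptions [5, 18] and can fail without them [4, 21]. Yu and Bertsekas [23] and Yu [22] developed the transfinite method of [12] further. Work on infinite-horizon linear and piecewise affine problems, such as [8, 10, 19], gives conditions under which finite-horizon approximation succeeds or the value has a simple form. Hanson [11] obtains measurability pathologies from an explicit polynomial, using alternating infima and suprema over reals and integers. We know of no earlier linear problem with a non-Borel optimal reward, and of no earlier characterization like Theorems 1.1(a) and 1.2.

Several tools are borrowed. Placing configurations on a parabola, so that convex combinations cannot confuse them, is used by Monniaux [15]. Splitting a vector among several cones is Balas's method [2]. Rotations are used to describe the circular cone in [3], and the multiplier argument in Lemma 5.1 is that of Debreu [9]. Least closed invariant sets are studied in [14]. The use of limits in piecewise linear systems to carry out transfinite computations is due to Asarin and Maler [1] and Bournez [7].

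Section 2 collects auxiliary facts. Section 3 shows that one polyhedral rule can simulate every sequence of rational polyhedral rules of a given dimension. Theorem 1.1 is proved in section 4. Section 5 treats real-valued optimal rewards, and section 6 treats deterministic problems.

## 2. Convex and set-theoretic preliminaries

Unless otherwise stated, $\|\cdot\|$ is the maximum norm. We use without comment that projections of rational polyhedral cones are rational polyhedral cones.

**(2.1)** The operator $T$ and infima both preserve superlinearity. So $Q$ and the $Q_\xi$ are superlinear. The $Q_\xi$ are nonincreasing in $\xi$ and equal $Q$ for $\xi\ge\omega_1$. If $Q$ is real-valued, then all these functions, and their infima, are real-valued and hence Lipschitz.

**(2.2)** If an integrable random vector $Z$ takes its values in a convex set $C\subseteq\mathbb R^D$, then $EZ\in C$.

The set $C$ need not be closed. Indeed, if $EZ\notin C$, some hyperplane through $EZ$ has $C$ on one side. Then $Z$ lies in this hyperplane almost surely, and induction on $D$ gives a contradiction.

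**(2.3)** Identify $X=(m,y,z)\in\mathbb R^3$ with the matrix $\left(\begin{smallmatrix}m&y\\y&z\end{smallmatrix}\right)$, and write $X\succeq0$ if it is positive semidefinite. Put
$$p(\theta)=(1,\theta,\theta^2),\qquad \ell_\theta(X)=z-2\theta y+\theta^2m .$$
Then $\ell_\theta(p(\tau))=(\tau-\theta)^2$. If $X\succeq0$, then $\ell_\theta(X)\ge0$, with equality only if $X=m\,p(\theta)$.

**(2.4)** Let $\Theta$ be an operator on subsets of $\mathbb N$ defined by an arithmetical formula in which the set variable occurs positively. Put $\Theta_\xi=\Theta(\bigcup_{\eta<\xi}\Theta_\eta)$. Then the least fixed point of $\Theta$ is $\Pi^1_1$ and equals $\bigcup_{\xi<\omega_1^{CK}}\Theta_\xi$. Each $\Theta_\xi$ with $\xi<\omega_1^{CK}$ is hyperarithmetical.

**(2.5)** If $W\subseteq\mathbb N$ is $\Pi^1_1$, there are uniformly computable linear orders $<_e$ of $\mathbb N$ such that $e\in W$ exactly when $<_e$ is a well-order. The class $\Pi^1_1$ is closed under number quantifiers and contains sets that are not hyperarithmetical.

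For (2.4) see Spector [20] and Moschovakis [16], and for (2.5) see Sacks [17]. We apply both to sets of rational vectors through a computable enumeration.

The first lemma replaces a die by a coin. For $w$ on $\mathbb R^N$, write $w^\Sigma(s_1,\dots,s_k)=\sum_iw(s_i)$.

**Lemma 2.1.** *For every linear problem there is a coin problem on $(\mathbb R^N)^k$ with $Q'=Q^\Sigma$ and $Q'_\xi\ge Q_\xi^\Sigma$ for all $\xi$. It is rational if the given problem is, and its return is real-valued if $r$ is.*

*Proof.* In state $(s_1,\dots,s_k)$, let action $a$ have return $r(s_1,a)$ and lead to
$$\tfrac2k\big(L_1(s_1,a),\dots,L_k(s_1,a)\big)\qquad\text{or}\qquad 2(s_2,\dots,s_k,0).$$
For superlinear $w\le 0$,
$$(T'w^\Sigma)(s_1,\dots,s_k)=(Tw)(s_1)+\sum_{i\ge2}w(s_i).$$
Taking $w=Q$ gives $Q'\ge Q^\Sigma$. Taking $w=\inf_{\eta<\xi}Q_\eta\ge Q_\xi$ gives $Q_\xi'\ge Q_\xi^\Sigma$, by induction on $\xi$.

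For the remaining inequality, put
$$h(s)=\sup_a\big[r(s,a)+\tfrac1kQ'(L_1(s,a),\dots,L_k(s,a))\big].$$
The equation $Q'=T'Q'$ reads $Q'(s_1,\dots,s_k)=h(s_1)+Q'(s_2,\dots,s_k,0)$. Applying it $k$ times gives $Q'=h^\Sigma$. The definition of $h$ now says that $h=Th$, so $h\le Q$. ∎

## 3. Polyhedral rules

For a monotone operator $\Phi$ on the subsets of a set $Y$, put $\Phi^\xi=\Phi(\bigcap_{\eta<\xi}\Phi^\eta)$, the empty intersection being $Y$. The intersection $\Phi^\infty$ of all the $\Phi^\xi$ is a fixed point of $\Phi$. It is the largest set $E$ with $E\subseteq\Phi(E)$.

A *rule* on $\mathbb R^N$ with $k$ successors is a convex cone $P\subseteq(\mathbb R^N)^{k+1}$ containing the origin. Its operator is
$$\Phi(E)=\{s:(s,s_1,\dots,s_k)\in P\text{ for some }s_1,\dots,s_k\in E\}.$$
A *schedule* is a sequence $P_0,P_1,\dots$ of rules on $\mathbb R^N$, each with two successors. Its operator acts on subsets of $\mathbb N\times\mathbb R^N$. Here $(n,s)\in\Phi(E)$ if there is $(s,s',s'')\in P_n$ with $(n+1,s')$ and $(n+1,s'')$ in $E$.

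Say that $\Psi$ *simulates* $\Phi$ through a map $\Lambda$ if
$$\Lambda(\Phi^\xi)\subseteq\Psi^\xi\ \text{ for all ordinals }\xi,\qquad\text{and}\qquad \Lambda^{-1}(\Psi^\infty)\subseteq\Phi^\infty .$$
Then $\Lambda^{-1}(\Psi^\infty)=\Phi^\infty$. Simulations can be composed. We use the same word for the rules or schedules that define the operators.

**Lemma 3.1.** *For each $N$ there is a finite list of rational polyhedral rules on $\mathbb R^{3N+1}$ with the following property. Every schedule of rational polyhedral rules on $\mathbb R^N$ is simulated by a schedule of rules from the list, through a map $(n,s)\mapsto(\nu_n,(s,0))$ with $\nu_0=0$.*

*Proof.* Write a state as $v=(s,s',s'',e)$, with $e\in\mathbb R$. The list is as follows. In the first three kinds of rule the two successors are required to coincide.

- *Guess:* replace $s'$ and $s''$ by arbitrary vectors, and $e$ by $0$.
- *Add:* replace $e$ by $e+v_j$, or by $e-v_j$. There are two such rules for each $j\le3N$.
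- *Test:* require $e\ge0$, and replace $e$ by $0$.
- *Branch:* the successors are $(s',0,0,0)$ and $(s'',0,0,0)$.

Describe $P_n$ by finitely many inequalities with integer coefficients. Replace $P_n$ by the following block: a guess; then, for each inequality, the additions that compute its left side, followed by a test; and finally a branch. Let $\nu_n$ be the time at which this block begins.

Let $\Phi$ and $\Psi$ be the old and new operators, and $\Lambda$ the stated map. For every set $F$, we have $(n,s)\in\Phi(\Lambda^{-1}F)$ exactly when $\Lambda(n,s)$ belongs to the image of $F$ under $\nu_{n+1}-\nu_n$ applications of $\Psi$.

With $F=\Psi^\infty$, this shows that $\Lambda^{-1}(\Psi^\infty)$ is a fixed point of $\Phi$. With $F=\bigcap_{\eta<\xi}\Psi^\eta$, we have $\Psi(F)\subseteq F$, so the iterated image is contained in $\Psi(F)=\Psi^\xi$. Induction on $\xi$ gives $\Lambda(\Phi^\xi)\subseteq\Psi^\xi$. ∎

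Next we store the whole schedule in the initial state.

**Lemma 3.2.** *Let $P^0,\dots,P^{q-1}$ be rational polyhedral rules on $\mathbb R^N$ with two successors. There is one rational polyhedral rule on $\mathbb R^3\times\mathbb R^N\times\mathbb R^3$ that simulates every schedule $P^{\alpha_0},P^{\alpha_1},\dots$ through the map $(n,v)\mapsto(p(\theta_n),v,0)$, where*
$$\theta_n=\sum_{i\ge0}2\alpha_{n+i}(2q)^{-i-1}.$$

*Proof.* We first build a rule that is not polyhedral. Let $D_j$ be the rational linear map of $\mathbb R^3$ with $D_jp(\tau)=p((\tau+2j)/2q)$ for all $\tau$. It preserves the first coordinate. Since the vectors $p(\tau)$ span $\mathbb R^3$,
$$\ell_\theta(D_jX)=(2q)^{-2}\,\ell_{2q\theta-2j}(X).$$

Allow $(X,v)$ to have the successors $(X',v')$ and $(X',v'')$ if there are $X_j=(m_j,y_j,z_j)$, $u_j\in P^j$ and $h_j\in\mathbb R$, for $0\le j<q$, such that
$$X=\sum_jD_jX_j,\quad X'=\sum_jX_j,\quad (v,v',v'')=\sum_ju_j,\quad 0\le y_j\le m_j,\tag{3.1}$$
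$$X_j\succeq0,\qquad (m_j,u_{j,i},h_j)\succeq0\quad(1\le i\le3N).\tag{3.2}$$
Let $\Psi$ be the operator of this rule.

Suppose that $X=p(\theta_n)$. We have $\theta_n\in[0,1]$ for all $n$, and
$$\tau_j:=2q\theta_n-2j=\theta_{n+1}+2(\alpha_n-j).$$
Applying $\ell_{\theta_n}$ to the first equation of (3.1) gives $\sum_j\ell_{\tau_j}(X_j)=0$. By (2.3), $X_j=m_jp(\tau_j)$ for every $j$.

If $j\ne\alpha_n$, then $\tau_j\notin[0,1]$. So $0\le y_j\le m_j$ forces $m_j=0$, and (3.2) then forces $u_j=0$. It follows that $m_{\alpha_n}=1$, $X'=p(\theta_{n+1})$ and $(v,v',v'')\in P^{\alpha_n}$. Conversely, every triple in $P^{\alpha_n}$ is obtained in this way, by taking $h_{\alpha_n}$ large. Therefore $\Psi$ simulates the schedule through $(n,v)\mapsto(p(\theta_n),v)$.

It remains to remove (3.2). Let $U$ be the rotation of the plane with cosine $3/5$ and sine $4/5$. Its angle is an irrational multiple of $\pi$. So a symmetric matrix $Y$ satisfies $Y\succeq0$ exactly when the upper left entry of $(U^n)^{\mathsf T}YU^n$ is nonnegative for all $n\ge0$.

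Define a rule on triples $(X,v,Y)$ as follows. Require $Y_{11}\ge0$, and choose $X_j$, $u_j\in P^j$ and $h_j$ subject only to (3.1). The successors are
$$(X',v',0),\qquad(X',v'',0),\qquad(0,0,U^{\mathsf T}YU),$$
together with $(0,0,Z)$ for each of the finitely many matrices $Z$ in (3.2). This rule is rational and polyhedral. Call its operator $\Xi$.

If $(X,v,Y)\in\Xi^\infty$, following the third successor repeatedly shows that $Y\succeq0$. So a choice that keeps all successors in $\Xi^\infty$ satisfies (3.2). Hence $E=\{(X,v):(X,v,0)\in\Xi^\infty\}$ satisfies $E\subseteq\Psi(E)$, and $E\subseteq\Psi^\infty$.

On the other hand, choosing all auxiliary variables to be zero shows that $(0,0,Y)\in\Xi^\infty$ whenever $Y\succeq0$. By induction on $\xi$, $(X,v)\in\Psi^\xi$ implies $(X,v,0)\in\Xi^\xi$. Thus $\Xi$ simulates $\Psi$ through $(X,v)\mapsto(X,v,0)$. ∎

## 4. The optimal reward function

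A *scheme* in $\mathbb R^D$ consists of a tree and a family of boxes. The tree has vertex set $\mathbb N$ and root $0$, and each $n\ge1$ has a parent $n^-<n$. Each $n\ge1$ carries a nonempty compact box $B_n$, possibly degenerate, with rational vertices. We require that $B_n\subseteq B_{n^-}$ when $n^-\ne0$, and that $B_n$ have diameter at most $2^{-l}$ when $n$ has depth $l$. The scheme *determines* the set of points that lie in all the boxes of some infinite branch.

Every analytic set $C$ is determined by a scheme. For $C=\emptyset$, use a tree with no infinite branch. Otherwise write $C=\gamma(\mathbb N^{\mathbb N})$ with $\gamma$ continuous. Take as vertices the finite sequences $(\beta_1,B^1),\dots,(\beta_l,B^l)$ in which the $B^i$ are nested rational boxes, $B^i$ has diameter at most $2^{-i}$, and $B^i$ contains the image under $\gamma$ of some sequence beginning with $\beta_1,\dots,\beta_i$. Number the vertices so that parents precede children. Continuity of $\gamma$ shows that this scheme determines $C$.

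With a scheme we associate a schedule of rational polyhedral rules on states $(X,x,t)\in\mathbb R^3\times\mathbb R^D\times\mathbb R$. The rule $P_0$ replaces $t$ by an arbitrary number, its two successors being equal. For $n\ge1$, the rule $P_n$ requires $\|(X,x)\|\le t$. It allows any $m\ge0$, $y\in mB_n$ and $t'\in\mathbb R$, and its successors are
$$\big(m\,p(n),\,y,\,t'\big)\qquad\text{and}\qquad\big(X-m\,p(n^-),\,x-y,\,t/2\big).\tag{4.1}$$

Think of $m\,p(j)$ as a mass $m$ placed at vertex $j$. At time $n$, mass may move to vertex $n$ from its parent. The coordinate $t$ is the credit limit of the Example: it permits any finite delay, but forces all the mass to move eventually.

Let $\Phi$ be the operator of this schedule, and put $\sigma(x)=(0,(p(0),x,0))$.

**Lemma 4.1.** *(a) If the set $C$ determined by the scheme is convex, then $\sigma(x)\in\Phi^\infty$ if and only if $x\in C$.*

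*(b) For each $\xi<\omega_1$ there is a scheme for which $\sigma(0)\in\Phi^\xi\setminus\Phi^\infty$.*

*Proof.* Call $(n,(0,0,t))$ *idle* if $n\ge1$ and $t\ge0$. The choice $m=t'=0$ shows that idle states belong to $\Phi^\infty$. Say that $(n,(p(j),x,t))$ is *heading for* $i$ if
$$i^-=j,\qquad1\le n\le i,\qquad x\in B_i,\qquad t\ge2^{i-n}\|(p(j),x)\|.$$
Three kinds of move are available.

1. From $\sigma(x)$, we can reach a state heading for any child $i$ of the root with $x\in B_i$.
2. From a state heading for $i$ with $n<i$, take $m=t'=0$. One successor is idle and the other is heading for $i$.
3. From a state heading for $i$ with $n=i$, let $i'$ be a child of $i$ with $x\in B_{i'}$. Take $m=1$, $y=x$ and $t'$ large. One successor is heading for $i'$ and the other is idle.

If $x\in C$, these moves can follow an infinite branch whose boxes contain $x$. So $\sigma(x)\in\Phi^\infty$.

For the converse, let $E_j$ be the set of $x$ such that $(n,(p(j),x,t))\in\Phi^\infty$ for some $n\ge1$ and some $t$. When $j\ge1$, require also that $x\in B_j$. We claim that every $x\in E_j$ is an absolutely convergent convex combination
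$$x=\sum_im_ix_i,\qquad x_i\in E_i,\tag{4.2}$$
over children $i$ of $j$.

Start at $(n,(p(j),x,t))$. Choose successors in $\Phi^\infty$, and keep following the second successor in (4.1). This produces $m_i\ge0$, $y_i\in m_iB_i$ and $t_i$, for $i\ge n$, with $(i+1,(m_ip(i),y_i,t_i))\in\Phi^\infty$. The first two components of the state at time $i$ have norm at most $2^{n-i}t$. Hence
$$p(j)=\sum_{i\ge n}m_i\,p(i^-),\qquad x=\sum_{i\ge n}y_i,$$
and both series converge absolutely.

The first coordinate gives $\sum m_i=1$. Applying $\ell_j$ gives $\sum m_i(i^--j)^2=0$. So $m_i>0$ only for children $i$ of $j$, and $y_i=0$ for all other $i$. The rules are cones, so $x_i=y_i/m_i$ belongs to $E_i$ whenever $m_i>0$. This proves (4.2).

Now suppose $\sigma(x)\in\Phi^\infty$, so that $x\in E_0$. Repeated use of (4.2) defines a Markov chain $(J_l,Z_l)$ with countably many states. It starts at $(0,x)$, the vertex $J_{l+1}$ is a child of $J_l$, and $(Z_l)$ is a martingale with $Z_l\in E_{J_l}$. For $l'\ge l\ge1$, both $Z_l$ and $Z_{l'}$ lie in $B_{J_l}$. Hence $Z_l$ converges uniformly to an integrable $Z$ with values in $C$, and $EZ=x$. By (2.2), $x\in C$. This proves (a).

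For (b), take a tree with no infinite branch in which a child of the root has rank greater than $\xi$. Here the rank is $\rho(i)=\sup\{\rho(i')+1:i'\text{ a child of }i\}$. Let every box be $\{0\}$.

By induction on $\eta$, a state heading for a vertex of rank greater than $\eta$ belongs to $\Phi^\eta$. Indeed, use move 2, or move 3 with a child of rank at least $\eta$. Move 1 now gives $\sigma(0)\in\Phi^\xi$. Since $C=\emptyset$, part (a) gives $\sigma(0)\notin\Phi^\infty$. ∎

Combine this with Lemmas 3.1 and 3.2. We obtain a rational polyhedral rule $P$ on some $\mathbb R^n$, with $k$ successors and operator $\Xi$, and a rational linear map $\Lambda:\mathbb R^D\times\mathbb R^3\to\mathbb R^n$. Both depend only on $D$, and they have the following properties.

**(4.3)** For every analytic convex $C\subseteq\mathbb R^D$ there is $\theta$ such that $C=\{z:\Lambda(z,p(\theta))\in\Xi^\infty\}$.

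**(4.4)** For every $\xi<\omega_1$ there is $\theta$ such that $\Lambda(0,p(\theta))\in\Xi^\xi\setminus\Xi^\infty$. For this $\theta$, no point $\Lambda(z,p(\theta))$ belongs to $\Xi^\infty$.

The map $\Lambda$ can be taken linear because the constant vector $p(0)$ in $\sigma(z)$ may be written as $p(0)$ times the first coordinate of $p(\theta)$.

In the language of control theory, $\Xi^\infty$ is a maximal robust controlled invariant set. Thus (4.3) says that every analytic convex subset of $\mathbb R^D$ is an affine slice of the invariant set of one polyhedral system.

*Proof of Theorem 1.1.* Take $D=d+1$. Define a rational linear problem with states $(x,X,s)\in\mathbb R^d\times\mathbb R^3\times\mathbb R^n$ and actions $(c,s_1,\dots,s_k)$. The return is $c$ if $c\le0$ and $(s,s_1,\dots,s_k)\in P$, and $-\infty$ otherwise. The $k+1$ possible next states are
$$(0,0,s_1),\ \dots,\ (0,0,s_k),\qquad\big(0,0,\Lambda((x,c),X)\big).$$

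Note that $0\in\Xi^\infty$. By induction on $\xi$, the value $Q_\xi(0,0,s)$ is $0$ for $s\in\Xi^\xi$, where the player takes $c=0$, and is $-\infty$ otherwise. This holds for all ordinals, so the same relation holds between $Q$ and $\Xi^\infty$. Consequently, with $\sup\emptyset=-\infty$,
$$Q_\xi(x,X,0)=\sup\Big\{c\le0:\Lambda((x,c),X)\in\bigcap_{\eta<\xi}\Xi^\eta\Big\},$$
$$Q(x,X,0)=\sup\{c\le0:\Lambda((x,c),X)\in\Xi^\infty\}.$$

If $f$ is concave and upper analytic, then $C=\{(x,c)\in\mathbb R^{d+1}:c\le f(x)\}$ is convex and analytic. By (4.3), $f=Q(\cdot,p(\theta),0)$ for some $\theta$. By (4.4), for each $\xi<\omega_1$ there is a state at which $Q_\xi=0$ and $Q=-\infty$.

By Lemma 2.1, both conclusions pass to a rational coin problem, which we use from now on. Every section of its $Q$ is concave and upper analytic. This proves (a) and (b).

For (c), let $C$ be the union of the open Euclidean unit ball of $\mathbb R^d$ and an analytic non-Borel subset of the unit sphere. This set is convex. By (a), some section $Q(\cdot,p)$ equals $0$ on $C$ and $-\infty$ elsewhere. So $Q$ is not Borel. If $\pi$ is Borel, then $\{x:I(\pi)(x,p)>-\infty\}$ is a Borel subset of $C$, and so it omits a point of $C$.

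For (d), let $j$ be a Borel isomorphism of $S$ onto a Borel subset of the unit sphere. Put $f=0$ on the open ball, $f=v\circ j^{-1}$ on $j(S)$, and $f=-\infty$ elsewhere. Then $f$ is concave. It is upper analytic because $v$ is [12]. Choose $p$ as in (a), and put $\iota(s)=(j(s),p)$. ∎

## 5. The real-valued case

The construction above relies on infinite penalties. For Theorem 1.2 we use a different one, in which the state is a polynomial and the player pays for an upper bound on it.

Write $\mathbb I=[0,1]$. Let $R\subseteq\mathbb I^n\times\mathbb I^n$, and write $z\to z'$ for $(z,z')\in R$. A set is *invariant* if it contains $z'$ whenever it contains $z$ and $z\to z'$. Let $O(o,R)$ be the smallest closed invariant subset of $\mathbb I^n$ containing the point $o$.

Call $R$ *elementary* if it is a finite union of rational polytopes. Call a set $F$ *traceable* if
$$F=\{y:(y,c)\in O(o,R)\}$$
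for some elementary $R$ and rational vectors $o$ and $c$. Fixing some coordinates of a traceable set at rational values gives another traceable set.

**Lemma 5.1.** *Let $R$ be elementary, let $o$ be rational, and put $Z=O(o,R)$. There is a rational linear problem, with real-valued $r$ and $Q$, whose states are polynomials and include all affine functions $s$ on $\mathbb R^n$. For these states,*
$$Q(s)=-\max\{0,\ \max_Zs\}.$$

*Proof.* Using scaled slack variables, write each polytope of $R$ as
$$\{(z,z')\in\mathbb I^{2n}:g(z,z',\sigma)=0\text{ for some }\sigma\in\mathbb I^l\},$$
where $g$ is a rational affine map into a Euclidean space.

We work in the cube of points $u=(z,z',\sigma)$. A *move* is a pair $(g,\varphi)$ of rational affine maps, with $\varphi$ mapping the cube into itself. It sends $u$ to $\varphi(u)$, provided that $g(u)=0$. For each polytope, take its map $g$ together with $\varphi(z,z',\sigma)=(z',z',\sigma)$. Also take, with $g=0$, the maps that replace one coordinate $t$ of $(z',\sigma)$ by $t/2$ or by $(1+t)/2$.

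A closed set preserved by the latter moves has the form $Z'\times\mathbb I^{n+l}$. Such a set is preserved by the former moves exactly when $Z'$ is invariant. Hence the smallest closed set that contains $u_0=(o,0,0)$ and is preserved by all moves is $\widetilde Z=Z\times\mathbb I^{n+l}$.

List the moves as $(g_i,\varphi_i)$, $1\le i\le k$. A state of the linear problem is a polynomial $s$ of degree at most two in $u$, identified with its vector of coefficients. An action is $(b,a_1,\dots,a_k)\in\mathbb R^{k+1}$. The return is $-|b|-(s(u_0)-b)^+$, and the next states are
$$k\,\big(s\circ\varphi_i-b-a_i\|g_i\|_2^2\big),\qquad1\le i\le k.$$
By homogeneity, $J=-Q\ge0$ satisfies
$$J(s)=\inf_{b,a}\Big[\,|b|+(s(u_0)-b)^++\sum_iJ\big(s\circ\varphi_i-b-a_i\|g_i\|_2^2\big)\Big].\tag{5.1}$$

Let $E$ be the set of states that are strictly negative on $\widetilde Z$. If $s\in E$, then $s\circ\varphi_i<0$ on $\widetilde Z\cap\{g_i=0\}$. By compactness, $s\circ\varphi_i-a_i\|g_i\|_2^2\in E$ for large $a_i$. So the player can stay in $E$ with $b=0$ and zero return, and $J=0$ on $E$.

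For an arbitrary $s$, take $b>\max\{0,\max_{\widetilde Z}s\}$. Then $s-b\in E$, and the same choice of multipliers gives $J(s)\le b$. In particular, $Q$ is real-valued.

For the reverse inequality, let $Z^*$ be the set of points $u$ of the cube such that $J(s)\ge s(u)$ for all states $s$. It is closed, and it contains $u_0$ by (5.1). If $u\in Z^*$ and $g_i(u)=0$, then (5.1) gives
$$J(s)\ge\inf_b\big[\,|b|+s(\varphi_i(u))-b\,\big]=s(\varphi_i(u)).$$
So $Z^*$ is preserved by all moves, and it contains $\widetilde Z$. Hence $J(s)=\max\{0,\max_{\widetilde Z}s\}$ for every state $s$. ∎

The next three lemmas supply enough traceable sets.

**Lemma 5.2.** *If the relation $R$ is traceable and $o$ is rational, then $O(o,R)$ is traceable.*

*Proof.* Write $R=\{(z,z'):(z,z',c)\in Z_1\}$, where $Z_1=O(o_1,R_1)$ and $R_1$ is elementary. On pairs $(z,w)$, consider the elementary relation
$$(z,w)\to(z,w')\ \text{ for }(w,w')\in R_1,\qquad\quad\big(z,(z,z',c)\big)\to(z',o_1).$$
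Let $Z$ be its smallest closed invariant set containing $(o,o_1)$. The set $O(o,R)\times Z_1$ is closed and invariant, so it contains $Z$.

Put $Z'=\{z:(z,o_1)\in Z\}$. This set is closed and contains $o$. If $z\in Z'$, the first kind of step shows that $\{z\}\times Z_1\subseteq Z$. The second kind then shows that $Z'$ is $R$-invariant. Hence $Z'=O(o,R)$. ∎

A sequence of points is *computable* if its $e$-th term can be approximated to within $2^{-j}$ by an algorithm with input $(e,j)$.

**Lemma 5.3.** *The closure of a computable sequence in $\mathbb I^n$ is traceable.*

*Proof.* First let $A$ be a computably enumerable set of dyadic points of $[0,1)^n$. Consider nondeterministic counter machines with an output register $y\in\mathbb I^n$, initially $0$. An output instruction replaces one coordinate $t$ of $y$ by $t/2$ or $(1+t)/2$.

Counter machines simulate Turing machines [13]. So there is a machine that chooses an element of $A$, outputs its binary digits starting with the least significant, empties its counters and enters a final control state. The outputs possible in this final configuration are exactly the points of $A$.

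Represent control states by distinct rationals in $\mathbb I$, and a counter with value $j$ by a coordinate $h=2^{-j}$. An increment is $h\mapsto h/2$. A decrement is $h\mapsto2h$, subject to $h\le1/2$. A zero test is the condition $h=1$. The instructions then define an elementary relation $R$. Let $o$ represent the initial configuration and output.

For each configuration $\gamma$ of control state and counters, let $A_\gamma$ be the set of outputs with which $\gamma$ can be reached. Let $Z_0$ consist of the points $(\gamma,y)$ with $y\in\overline{A_\gamma}$, together with all points having some counter coordinate $h=0$.

The set $Z_0$ is closed. It is invariant, since output instructions are continuous and no instruction changes a coordinate $h=0$. Hence $O(o,R)\subseteq Z_0$. It follows that the section of $O(o,R)$ at the final configuration is $\overline A$.

Now let $(y_e)$ be a computable sequence. Compute dyadic points $y_{e,j}\in[0,1)^n$ within $2^{-j}$ of $y_e$, and put $A=\{(y_{e,j},2^{-j}):e\ge0,\ j\ge1\}$. The section of $\overline A$ at last coordinate $0$ is the closure of the sequence. ∎

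**Lemma 5.4.** *If $W$ is a $\Pi^1_1$ set of rational points of $\mathbb I^n$, then $\overline W$ is traceable.*

*Proof.* Enumerate the rational points of $\mathbb I^n$ computably as $y_0,y_1,\dots$. By (2.5), choose orders $<_e$ such that $y_e\in W$ exactly when $<_e$ is a well-order. For $H\subseteq\mathbb N$, put $\mu(H)=\sum_{i\in H}2^{-i-1}$. The numbers $a(e,j)=\mu\{i:i<_ej\}$ are uniformly computable.

On points $(h,y,t)\in\mathbb I\times\mathbb I^n\times\mathbb I$, put $o=(1,0,0)$. Let $R$ be the closure of the set of the following pairs, for $e,j\ge0$:

1. $o\to(2^{-e-1},y_e,0)$;
2. $(2^{-e-1},y_e,a(e,j))\to(2^{-e-1},y_e,a(e,j)+2^{-j-1})$;
3. $(2^{-j-1},y_e,1)\to(2^{-j},y_e,1)$.

By Lemmas 5.3 and 5.2, $Z=O(o,R)$ is traceable. We show that $\{y:(1,y,1)\in Z\}=\overline W$.

Let $y_e\in W$. By transfinite induction, $(2^{-e-1},y_e,\mu(H))\in Z$ for every initial segment $H$ of $<_e$. The induction uses a pair of type 1 at the start, pairs of type 2 at successor stages, and closedness at limits. Taking $H=\mathbb N$ and then using pairs of type 3 gives $(1,y_e,1)\in Z$. This proves one inclusion.

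For the other, let $H_e$ be the largest well-ordered initial segment of $<_e$. Then $\mu(H_e)=1$ exactly when $y_e\in W$. Put
$$Z_0=\{o\}\ \cup\ \{h=0\}\ \cup\ \bigcup_e\Big(\{2^{-e-1}\}\times\{y_e\}\times[0,\mu(H_e)]\Big)\ \cup\ \Big(\{2^{-j}:j\ge0\}\times\overline W\times\{1\}\Big).$$
This set is closed. To see that it is invariant, consider the three types in turn.

Pairs of type 1, and their limits, end in $Z_0$.

A limit of pairs of type 2 is itself of type 2, or has equal endpoints, or ends in $\{h=0\}$. Suppose a pair of type 2 starts in $Z_0$. Since $a(e,j)<1$, we must have $a(e,j)\le\mu(H_e)$. Initial segments are nested and all weights are positive, so $\{i:i<_ej\}\subseteq H_e$. Hence $j\in H_e$, and the pair ends in $Z_0$.

A limit of pairs of type 3 ends in $\{h=0\}$ or has the form $(2^{-j-1},y,1)\to(2^{-j},y,1)$. If a pair of this form starts in $Z_0$, then $y\in\overline W$, so it ends in $Z_0$.

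Thus $Z\subseteq Z_0$. The section of $Z_0$ at $h=t=1$ is $\overline W$. ∎

*Proof of Theorem 1.2.* Clearly (ii) implies (i).

Assume (i). For a continuous $w:\mathbb R^N\to(-\infty,0]$, put $H(w)=\{(s,c)\in\mathbb Q^N\times\mathbb Q:w(s)<c\}$. Define an operator $\Theta$ on subsets of $\mathbb Q^N\times\mathbb Q$ as follows. Let $(s,c)\in\Theta(H)$ if there is a rational $c'<c$ such that, for every rational $a$ with $r(s,a)>-\infty$, there are rationals $c_1,\dots,c_k$ satisfying
$$r(s,a)+\frac1k\sum_ic_i\le c'\qquad\text{and, for each }i,\qquad c_i>0\ \text{ or }\ (L_i(s,a),c_i)\in H.$$
This definition is arithmetical and positive in $H$.

For rational $s$, the set $\{a:r(s,a)>-\infty\}$ is a rational polyhedron. Its rational points are dense in it, and $r(s,\cdot)$ is continuous on it. Hence $\Theta(H(w))=H(Tw)$. Also $\Theta(\emptyset)=\Theta(H(0))$. By (2.1) and induction,
$$\Theta_\xi=H(Q_\xi)\quad\text{for all }\xi.\tag{5.2}$$
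So $H(Q)$ is the least fixed point of $\Theta$, and it is $\Pi^1_1$ by (2.4). Together with (2.1), this gives (iii).

Assume (iii). Then $-f$ is the support function of the compact convex set
$$G=\{y:y\cdot x\le-f(x)\text{ for all }x\},$$
which contains $0$. After a rational rescaling of $x$, we may suppose that $G\subseteq[-\frac12,\frac12]^d$. Put $e=(\frac12,\dots,\frac12)$ and $G'=G+e$.

Let $W$ be the set of rational $(y,h)\in\mathbb I^{d+1}$ such that $y$ is within distance $h$ of $G'$. By separation and continuity, $(y,h)\in W$ exactly when
$$f(x)<c\quad\text{for all rational }x\text{ and all rational }c>h\|x\|_1-(y-e)\cdot x.$$
So $W$ is $\Pi^1_1$. The set $G'$ is the section of $\overline W$ at $h=0$, and it is traceable by Lemma 5.4.

Write $G'=\{y:(y,c)\in Z_1\}$, where $Z_1=O(o_1,R_1)$ and $R_1$ is elementary. On pairs $(z,w)$ with $z\in\mathbb I^d$, consider the elementary relation
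$$(z,w)\to(z,w')\ \text{ for }(w,w')\in R_1,\qquad\quad\big(z,(y,c)\big)\to\big(y,(y,c)\big).$$
Let $Z$ be its smallest closed invariant set containing $(e,o_1)$. Then $\{e\}\times Z_1\subseteq Z\subseteq G'\times Z_1$. By the second kind of step, the projection of $Z$ on the first factor is all of $G'$.

Apply Lemma 5.1 to $Z$. For the affine function $s_x(z,w)=x\cdot(z-e)$, it gives $Q(s_x)=f(x)$. The map $x\mapsto s_x$ is rational, linear and injective, so we can choose rational coordinates in which $s_x=(x,0)$. Lemma 2.1 now gives (ii). ∎

*Proof of Theorem 1.3(a) and (b).* By (5.2) and (2.4), the continuous functions $Q$ and $\inf_{\xi<\omega_1^{CK}}Q_\xi$ agree at all rational states. This proves (a).

For (b), let $A\subseteq\mathbb N$ be $\Pi^1_1$ and not hyperarithmetical. Put $\kappa=\sum_{i\in A}4^{-i}$ and $f(x)=-\kappa|x|$ for $x\in\mathbb R$. We have $f(x)<c$ exactly when $-|x|\sum_{i\in F}4^{-i}<c$ for some finite $F\subseteq A$. This is a $\Pi^1_1$ condition on rational $(x,c)$.

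Theorem 1.2 therefore gives a rational coin problem, with real-valued $r$ and $Q$, such that $Q(s)=-\kappa$ at $s=(1,0)$. The set $A$ is computable from the rational cut of $\kappa$, so $Q(s)$ is not hyperarithmetical. By (5.2) and (2.4), $Q_\xi(s)$ is hyperarithmetical for each $\xi<\omega_1^{CK}$. Hence $Q_\xi(s)>Q(s)$ for these $\xi$. ∎

## 6. The deterministic case

We finish by showing that the coin is needed in Theorem 1.3(b).

*Proof of Theorem 1.3(c).* Put $\rho(x,y)=\sup\{r(x,a):L_1(x,a)=y\}$. The hypograph of $\rho$ is a polyhedral cone, and
$$(Tw)(x)=\sup_y[\rho(x,y)+w(y)].$$
We argue by induction on $N$, the case $N=0$ being trivial. Let $\lambda=\omega\cdot N$ and $u=\inf_{\xi<\lambda}Q_\xi$.

*Case 1: there is no $v\ne0$ with $\rho(0,v)=u(v)=0$.* The compact sets $\{v:\|v\|=1,\ \rho(0,v)=Q_\xi(v)=0\}$, for $\xi<\lambda$, decrease and have empty intersection. So they are empty from some $\xi_0<\lambda$ on.

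Fix $x$ and a real $c<u(x)$. For $\xi_0\le\xi<\lambda$, consider the closed set $\{y:\rho(x,y)+Q_\xi(y)\ge c\}$. It is nonempty because $Q_{\xi+1}(x)>c$. It is bounded, since a limiting direction $v$ of an unbounded sequence in it would satisfy $\rho(0,v)=Q_\xi(v)=0$. These sets decrease, so they have a common point, and $(Tu)(x)\ge c$. Thus $Tu\ge u$, and $u=Q=Q_\lambda$.

*Case 2: there is such a $v$.* For $w$ on $\mathbb R^N$, let $\overline w$ be the function on $\mathbb R^N/\mathbb Rv$ obtained by taking the supremum of $w$ over each coset. For $w'$ on the quotient, put
$$(Vw')(x)=\sup_y[\rho(x,y)+w'(y+\mathbb Rv)],\qquad T'w'=\overline{Vw'}.$$
Then $T'$ is the operator of a deterministic linear problem of dimension $N-1$. Denote its iterates by $Q'_\xi$ and its optimal reward by $Q'$.

We always have $V\overline w\ge Tw$. Hence $T'\overline Q\ge\overline Q$, so $Q'\ge\overline Q$ is real-valued. By the inductive hypothesis, $Q'=Q'_\mu$ for $\mu=\omega\cdot(N-1)$.

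If $w$ is superlinear and $w(v)=0$, then $\rho(x,y+tv)$ and $w(y+tv)$ are both nondecreasing in $t$. In that case $Tw=V\overline w$. We claim that
$$VQ'\le Q_\xi\qquad\text{and}\qquad\overline{Q_\xi}\le Q'_\xi\qquad(\xi<\lambda).$$
Suppose this holds below $\xi$, and let $w=\inf_{\eta<\xi}Q_\eta$. Then $w(v)=0$, so $Q_\xi=V\overline w$. From $w\ge VQ'$ we get $\overline w\ge T'Q'=Q'$, which gives the first inequality. From $\overline w\le\inf_{\eta<\xi}Q'_\eta$ we get $\overline{Q_\xi}=T'\overline w\le Q'_\xi$, which is the second.

It follows that
$$Q_{\mu+1}=V\overline{Q_\mu}\le VQ'\le Q_{\mu+2}\le Q_{\mu+1}.$$
So $Q_{\mu+1}$ is a fixed point of $T$, and $Q=Q_{\mu+1}=Q_\lambda$. ∎

This argument uses the finiteness of $Q$. We have not determined how long the iteration can last in a deterministic linear problem whose optimal reward takes the value $-\infty$.

## References

1. E. Asarin & O. Maler, Achilles and the Tortoise climbing up the arithmetical hierarchy, *J. Comput. System Sci.* 57 (1998), 389–398.
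2. E. Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Appl. Math.* 89 (1998), 3–44.
3. A. Ben-Tal & A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001), 193–205.
4. D.P. Bertsekas, Infinite-time reachability of state-space regions by using feedback control, *IEEE Trans. Automat. Control* 17 (1972), 604–613.
5. D.P. Bertsekas & S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York (1978).
6. D. Blackwell, D. Freedman & M. Orkin, The optimal reward operator in dynamic programming, *Ann. Probab.* 2 (1974), 926–941.
7. O. Bournez, Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy, *Theoret. Comput. Sci.* 210 (1999), 21–71.
8. F. Cordiano, K. He & B. De Schutter, On the value function of infinite-horizon optimal control of piecewise affine systems, arXiv:2608.19530 (2026).
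9. G. Debreu, Definite and semidefinite quadratic forms, *Econometrica* 20 (1952), 295–300.
10. R.C. Grinold, Finite horizon approximations of infinite horizon linear programs, *Math. Programming* 12 (1977), 1–17.
11. J.E. Hanson, Any function I can actually write down is measurable, right?, arXiv:2501.02693 (2025).
12. A. Maitra & W. Sudderth, The optimal reward operator in negative dynamic programming, Technical Report 555, University of Minnesota (1990); *Math. Oper. Res.* 17 (1992), 921–931.
13. M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs (1967).
14. E. Moggi, A. Farjudian, A. Duracz & W. Taha, Safe & robust reachability analysis of hybrid systems, *Theoret. Comput. Sci.* 747 (2018), 75–99.
15. D. Monniaux, On the decidability of the existence of polyhedral invariants in transition systems, *Acta Inform.* 56 (2019), 385–389.
16. Y.N. Moschovakis, *Elementary Induction on Abstract Structures*, North-Holland, Amsterdam (1974).
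17. G.E. Sacks, *Higher Recursion Theory*, Springer-Verlag, Berlin (1990).
18. M. Schäl, Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal, *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* 32 (1975), 179–196.
19. A. Shapiro & L. Ding, Periodical multistage stochastic programs, *SIAM J. Optim.* 30 (2020), 2083–2102.
20. C. Spector, Inductively defined sets of natural numbers, in *Infinitistic Methods*, Pergamon, Oxford (1961), 97–102.
21. R.E. Strauch, Negative dynamic programming, *Ann. Math. Statist.* 37 (1966), 871–890.
22. H. Yu, On convergence of value iteration for a class of total cost Markov decision processes, *SIAM J. Control Optim.* 53 (2015), 1982–2016.
23. H. Yu & D.P. Bertsekas, A mixed value and policy iteration method for stochastic control with universally measurable policies, *Math. Oper. Res.* 40 (2015), 926–968.
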